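\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\LDim}{\mathrm{LDim}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Private Online Learning of Littlestone Classes:\\ The Price of Privacy Is the Square Root of the VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study realizable online learning under approximate differential privacy. For a class of Littlestone dimension $d$ and VC dimension $v\le d$, we give a private learner that makes $d\sqrt v/\eps$ mistakes against an oblivious adversary, up to logarithmic factors. This replaces the factor $d^{9.5}$ in the bound of Lyu \cite{Lyu26}. We prove a lower bound that matches it, up to logarithmic factors, for every pair $v\le d$. In particular, every class of bounded VC dimension can be learned privately with a number of mistakes nearly linear in its non-private optimum, and we show that this remains true against adaptive adversaries.

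The main ingredient is a version of the exponential mechanism that chooses a hypothesis from coarse to fine, at several temperatures. The squared influences of the examples on its output sum to roughly $v$, and the mechanism itself identifies the influential examples. The learner charges those examples and discards them when their budget is spent.
\end{abstract}

\section{Introduction}

A binary hypothesis class $\calH$ can be PAC learned under approximate differential privacy exactly when its Littlestone dimension $d$ is finite \cite{ABLMM22}. The same number is the optimal mistake bound of a deterministic, non-private online learner \cite{Lit88}. We ask how many mistakes an online learner needs when the whole sequence of hypotheses it publishes must be private.

Golowich and Livni \cite{GL21} showed that every Littlestone class has such a learner, with a mistake bound logarithmic in the horizon $T$ and doubly exponential in $d$. Lyu \cite{Lyu26} reduced the bound to $\tO(d^{9.5}\log T\log(1/\delta)/\eps)$. Both results assume an oblivious adversary. Against adaptive adversaries, Li, Wang and Ye \cite{LWY25} obtained $2^{2^{O(d)}}\log(T/\delta)/\eps$. For finite classes and oblivious adversaries, the experts algorithm of Asi, Feldman, Koren and Talwar \cite{AFKT23} makes roughly $\log^{3/2}|\calH|/\eps$ mistakes. In the other direction, every class requires $\Omega(d/\eps)$ mistakes, and some growth with $T$ is unavoidable; see Sanyal \cite{San26} and the references there.

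\paragraph*{Online versus batch learning.} In the batch setting, Moran and Yan \cite{MY26} recently proved that $\tO(d)$ examples suffice. Stemmer and Tsfadia \cite{ST26} showed that this is tight already at VC dimension two. A small VC dimension therefore gives no worst-case saving in private PAC learning. An online learner has a further expense: it must publish about $d$ different hypotheses, and composing $d$ private releases costs a factor $\sqrt d$. This is the origin of the exponent $3/2$ in \cite{AFKT23}. We show that this further expense is governed by the VC dimension.

\subsection{Our Contributions}

Throughout, $d\ge1$, $T\ge2$, $0<\eps\le1$ and $0<\delta\le1/2$. The notation $\tO(f)$ hides a fixed power of $\log f$.

\paragraph*{A mistake bound of $d\sqrt v$.} The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $\calH$ have Littlestone dimension $d$ and VC dimension $v$. There is an $(\eps,\delta)$-DP online learner that, on each fixed realizable sequence of length $T$, with probability at least $1-T^{-10}$ makes at most
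\[
\tO\left(\frac{d\log(1/\delta)}{\eps}\Big(\sqrt{v\log T\log(1/\delta)}+\log(T/\delta)\Big)\right)
\le
\tO\left(\frac{d\sqrt v\,\log(T/\delta)\log(1/\delta)}{\eps}\right)
\]
mistakes. Privacy holds on all inputs, realizable or not.
\end{theorem}

For $\delta\ge T^{-O(1)}$, the right side is the bound of \cite{Lyu26} with $d\sqrt v$ in place of $d^{9.5}$. For smaller $\delta$, our dependence on $\log(1/\delta)$ is quadratic, whereas the one stated there is linear. The factor $d\sqrt v$ never exceeds $d^{3/2}$, and it is polynomially smaller when $v\le d^{1-\Omega(1)}$. For finite classes it improves $\log^{3/2}|\calH|$ to at most $\sqrt v\log|\calH|$.

\paragraph*{Adaptive adversaries.} Changing one parameter of the learner gives the next result.

\begin{theorem}\label{thm:adaptive}
Let $v^*$ be the dual VC dimension of $\calH$. There is an $(\eps,\delta)$-DP online learner that, against each adaptive realizable adversary, with probability at least $1-T^{-10}$ makes at most
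\[
\tO\left(\frac{d\log(1/\delta)}{\eps}\Big(\sqrt{v\,(v^*+\log T)\log(1/\delta)}+\log(T/\delta)\Big)\right)
\]
mistakes.
\end{theorem}

Since $v^*<2^{v+1}$ \cite{Ass83}, this bound is nearly linear in $d$ whenever $v$ is bounded.

\paragraph*{Optimality.} The joint dependence on $d$, $v$ and $\eps$ in Theorem~\ref{thm:main} is tight up to logarithmic factors.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le v\le d$, $\delta\le c\eps/v^{3/2}$ and $T\ge d\sqrt v/\eps$. For some finite class of VC dimension at most $v$ and Littlestone dimension at most $d$, every $(\eps,\delta)$-DP online learner makes
\[
\Omega\left(\frac{d\sqrt v}{\eps\log^{3/2}(2v)}\right)
\]
mistakes in expectation on some fixed realizable sequence.
\end{theorem}

\paragraph*{Discussion and open questions.} Our learner is improper, and we make no claim about its running time. We have not determined the optimal logarithmic factors. We also do not know whether $d\sqrt{vv^*}$ is the right rate against adaptive adversaries.

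\section{Technique Overview}

\paragraph*{Lazy exponential weights.} Suppose we have a prior that gives every realizable labeling mass at least $e^{-\tO(d)}$. The learner stores its mistakes in a pool. It subsamples the pool at rate $1/U$, runs the exponential mechanism, and publishes the majority of several such draws. After about $U$ further mistakes it starts a new epoch. Each epoch lowers the log-partition function by a constant, so there are $\tO(d)$ epochs and $\tO(dU)$ mistakes. Advanced composition asks for $U\approx\sqrt d$.

Lazy updates of this kind appear in \cite{AFKT23,Lyu26}. The majority of private draws is from \cite{Lyu26}, as is the suggestion to handle adaptivity through the dual VC dimension. An infinite class may have no suitable prior, but the ranked candidate sets of \cite{MY26} serve as a substitute (Section~\ref{sec:prior}).

\paragraph*{Charging the examples that matter.} Suppose each draw came with charges to the subsampled examples that bound their squared influences and sum to $\tO(v)$. We could discard an example once it has been charged $\tau$ in total. Because of the subsampling, this is private when $\tau\lesssim U$. At most $\tO(dv/\tau)$ examples are discarded, and each undoes $O(1/U)$ of the progress. This is affordable when $\tau U\gtrsim v$, so we may take $\tau\approx U\approx\sqrt v$. Individual budgets and charges that depend on the outcome are known devices \cite{FZ21,KMS21,CL23}. The difficulty is to find a mechanism whose charges are this small.

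\paragraph*{Sampling from coarse to fine.} The exponential mechanism does not qualify, even for $v=1$. If it is split evenly between two hypotheses that disagree on the whole sample, every example has constant influence. We instead draw labelings $a_1,\dots,a_J$ of the sample, called anchors, at increasing inverse temperatures $\beta_1,\dots,\beta_J$. The final hypothesis is pulled toward all of them. There are only $e^{\tO(v)}$ labelings, so $a_j$ predicts the final hypothesis on all but $\tO(v/\beta_j)$ examples. Those examples have squared influence about $\beta_{j+1}^2$ on the next anchor. Choosing $\beta_{j+1}^2=\beta_j$ makes the total $\tO(v)$ at each level.

Gibbs distributions with several temperatures have been used for generalization bounds \cite{AA20}, and a related multi-scale entropy for metrical task systems \cite{BCLL19}. Those constructions use a fixed hierarchy. Ours is built on private data, which is why we use soft anchors in place of a partition.

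\section{Preliminaries}

Logarithms are natural unless a base is shown. An example is a pair $z=(x,y)\in\calX\times\{0,1\}$. Examples that arrive in different rounds are treated as distinct. For a set $B$ of examples, $\loss_B(f)$ is the number that $f$ misclassifies, and $\calH(B)$ is the set of labelings of $B$ induced by $\calH$. Sauer's lemma gives $|\calH(B)|\le(|B|+1)^v$. We set $\LDim(\emptyset)=-1$.

\subsection{Uniform convergence}

We use two standard facts about a set system of VC dimension $u$ under a finitely supported distribution. First, $O(u+\log(1/\beta))$ independent draws estimate the measure of every set to within $1/4$, with probability $1-\beta$. Second, some $O(u+1)$ points meet every set of measure more than $1/20$ (the $\eps$-net theorem \cite{HW87}).

\subsection{Differential Privacy}

Two laws $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$.

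In each round the learner publishes a hypothesis and then receives an example. It is $(\eps,\delta)$-DP if changing one example of a fixed sequence gives $(\eps,\delta)$-close laws on the published hypotheses. By group privacy, changing $s\le1/\eps$ examples then gives $(1,es\delta)$-close laws. Our lower bound assumes only this definition.

Our learner satisfies the stronger adaptive definition of \cite{JRSS23}. There the adversary chooses examples after seeing the published hypotheses. In one \emph{challenge} round it offers two examples, and its views must be $(\eps,\delta)$-close whichever of the two is delivered.

\subsection{The AboveThreshold Algorithm}

AboveThreshold adds $\mathrm{Lap}(12)$ noise to a threshold and fresh $\mathrm{Lap}(24)$ noise to each of a sequence of counts. It fires at the first noisy count that reaches the noisy threshold. If every count changes by at most one, the probability of any sequence of answers changes by a factor of at most $e^{1/6}$ \cite[Section 3.6]{DR14}.

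\section{A Stable Prior for Littlestone Classes}\label{sec:prior}

Fix an integer $m\ge d+1$ and a real $L\ge8m$. Let $\calF\supseteq\calH$ be the set of functions $\calX\to\{0,1\}$ whose restriction to any $m$ or fewer points agrees with some member of $\calH$.

The rank and the selection rule below are due to Moran and Yan \cite{MY26}, who take $m=d+1$. We need a larger $m$, and stability within each labeling, so we give a proof.

\begin{lemma}\label{lem:prior}
There are finitely supported weights $\pi_X:\calF\to[0,\infty)$, one for each finite $X\subseteq\calX$, with these properties.
\begin{enumerate}
\item[(a)] The total weight of $\pi_\emptyset$ is at most $2L^d$.
\item[(b)] Every $h\in\calH$ agrees on $X$ with some $f$ such that $\pi_X(f)\ge1$.
\item[(c)] For every $x\in\calX$ and $s\in\{0,1\}^X$,
\[
\sum_{f:\,f|_X=s}\big|\pi_{X\cup\{x\}}(f)-\pi_X(f)\big|\le\frac4L\sum_{f:\,f|_X=s}\pi_X(f).
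\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r\ge-1$. An \emph{$r$-cell} is the set $C$ of all functions consistent with some list of at most $m-1-r$ examples, provided that $\LDim(\calH\cap C)\le r$. The set of all functions is a $d$-cell, and $\calF$ consists of the functions lying in no $(-1)$-cell. If $r\ge0$ and we split an $r$-cell by the value at a point, at least one half is an $(r-1)$-cell, by the definition of $\LDim$.

For $g\in\calF$, let the rank $\rho(g)\in\{0,\dots,d\}$ be the least $r$ such that $g$ lies in an $r$-cell. Fix such a cell $C_g$, and let $A_g$ be the set of at most $m$ points that define it. By minimality,
\begin{equation}\label{eq:cell}
\{f\in C_g:f(x)\ne g(x)\}\text{ is a }(\rho(g)-1)\text{-cell for every }x.
\end{equation}
In particular, all other members of $C_g\cap\calF$ have smaller rank than $g$.

Given $X$, go through $\calF$ by decreasing rank. \emph{Select} $f$ unless $f\in C_g$ for a selected $g\ne f$ that agrees with $f$ on $X$. Put $\pi_X(f)=L^{\rho(f)}$ for selected $f$, and $\pi_X(f)=0$ otherwise. Call $L^{\rho(f)}$ the weight of $f$. The rule guarantees the following.
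\begin{enumerate}
\item[(S1)] Each $f\in\calF$ lies in $C_g$ for some selected $g$ that agrees with $f$ on $X$.
\item[(S2)] If $f\ne g$ are both selected and agree on $X$, then $f\notin C_g$.
\end{enumerate}
Part (b) follows from (S1). Now fix $s$, and let $\calS$ be the family of selected functions with restriction $s$.

\emph{Counting.} We show by induction that the members of $\calS$ in any $r$-cell $C$ have total weight at most $2L^r$. For $r=-1$ there are none. For $r\ge0$, choose a function $g$ such that $C^x=\{f\in C:f(x)\ne g(x)\}$ is an $(r-1)$-cell for every $x$. There are three cases.
\begin{itemize}
\item If $g|_X\ne s$, a single $C^x$ contains $\calS\cap C$.
\item If $g\notin\calF$, there is a set of at most $m$ points on which no member of $\calF$ agrees with $g$. So $m$ of the cells $C^x$ cover $\calS\cap C$.
\item Otherwise $g\in C_{g'}$ for some $g'\in\calS$. By (S2), every other member of $\calS$ differs from $g$ somewhere on $A_{g'}$. The function $g'$ has weight at most $L^r$ if it lies in $C$.
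\end{itemize}
In each case the total is at most $L^r+2mL^{r-1}\le2L^r$. This proves (a) and the finiteness of the supports.

\emph{Stability.} Let $\calS'$ be the family of functions selected for $X\cup\{x\}$ whose restriction to $X$ is $s$. Let $\Delta$ be the symmetric difference of $\calS$ and $\calS'$. For each $f\in\Delta$, property (S1) supplies a function $f^+\ne f$ in the other family with $f\in C_{f^+}$. When $f\in\calS$, it satisfies $f^+(x)=f(x)$. Write $g=f^+$.

If $g(x)\ne f(x)$, then $g\in\calS$ and $f\in\calS'$. By \eqref{eq:cell} and the counting bound, the functions $f$ of this kind with a given $g$ weigh at most $2L^{\rho(g)-1}$.

If $g(x)=f(x)$, then (S2) shows that $g$ is not in the family of $f$. So $g\in\Delta$, and $g^+$ is in the family of $f$. The function $g^+$ has larger rank than $f$ and agrees with $f$ on the point set of that family. Hence $f\notin C_{g^+}$ by (S2). Since $g\in C_{g^+}$, the function $f$ differs from $g$ somewhere on $A_{g^+}$. By \eqref{eq:cell} and the counting bound, the functions $f$ of this kind with a given $g$ weigh at most $2mL^{\rho(g)-1}$.

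Writing $w$ for total weight, we get $w(\Delta)\le\frac2Lw(\calS)+\frac{2m}Lw(\Delta)$, which gives (c).
\end{proof}

For a set $B$ of examples, $\pi_B$ denotes the weights associated with its points. The next lemma is needed only for Theorem~\ref{thm:adaptive}.

\begin{lemma}\label{lem:dual}
If $m/v$ exceeds a sufficiently large absolute constant, the dual VC dimension of $\calF$ is $O(v^*+1)$.
\end{lemma}

\begin{proof}
Suppose $f_1,\dots,f_s\in\calF$ take all $2^s$ value patterns on a set $X$ of $2^s$ points. Apply the $\eps$-net theorem to the sets $\{x:h(x)\ne f_i(x)\}$, $h\in\calH$, under the uniform distribution on $X$. Some $h_i\in\calH$ agrees with $f_i$ on the net, and hence on at least $19/20$ of $X$. For at least half of the $x\in X$, the vector $(h_i(x))_i$ is then within Hamming distance $s/10$ of $(f_i(x))_i$. A ball of this radius has at most $2^{s/2}$ elements, so the $h_i$ take at least $2^{s/2-1}$ patterns. Sauer's lemma gives $s=O(v^*+1)$.
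\end{proof}

\section{The Anchored Sampler}\label{sec:sampler}

Fix an integer $J\ge1$. Put $\beta_j=2^{-2^{J-j}}$ for $0\le j\le J$, and $\beta_{J+1}=1$. Then $\sum_{j=0}^J\beta_j\le1$, and
\begin{equation}\label{eq:beta}
\beta_j^2\le2\beta_{j-1}\le\beta_j\qquad(1\le j\le J+1).
\end{equation}

A \emph{layered sample} is a finite set $B$ of examples together with subsets $B_1,\dots,B_J\subseteq B$. We put $B_0=\emptyset$. An \emph{anchor} at level $j$ is a labeling $a_j\in\calH(B_j)$. Distances to $a_j$ are Hamming distances on $B_j$. Given nonzero, finitely supported weights $\pi$ on $\calF$, define
\begin{align*}
V_{J+1}(a_1,\dots,a_J,f)&=-\loss_B(f)-\frac1J\sum_{j=1}^J\dist(f,a_j),\\
V_J(a_1,\dots,a_J)&=\log\sum_f\pi(f)\,e^{V_{J+1}(a_1,\dots,a_J,f)},\\
V_{j-1}(a_1,\dots,a_{j-1})&=\frac1{\beta_j}\log\sum_{a_j\in\calH(B_j)}e^{\beta_jV_j(a_1,\dots,a_j)}\qquad(j=J,\dots,1).
\end{align*}
Unless stated otherwise $\pi=\pi_B$. In that case we call $V(B):=V_0$ the \emph{potential} of $B$.

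\paragraph*{The sampler.} For $j=1,\dots,J$, do the following.
\begin{enumerate}
\item Draw $a_j$ with probability $e^{\beta_j(V_j-V_{j-1})}$.
\item Flip each bit of $a_j$ independently with probability $1/4$, obtaining $\tilde a_j$.
\item Draw a fresh \emph{replica} $a_j'$ from the conditional law of $a_j$ given $a_{<j}$ and $\tilde a_j$.
\end{enumerate}
Finally, draw $f$ with probability $\pi(f)e^{V_{J+1}-V_J}$. The \emph{record} consists of $f$ and all the $a_j,\tilde a_j,a_j'$.

For $z=(x,y)\in B$ and $0\le j\le J$, let $I_j=0$ if $z\in B_j$ and $a_j(z)=f(x)$, and let $I_j=1$ otherwise. The \emph{charge} of $z$ is
\[
\ch(z)=\sum_{j=0}^J\beta_jI_j+\sum_{j:\,z\in B_j}\mathbf 1[a_j(z)\ne a_j'(z)]\ \le\ J+1.
\]
The replicas do not affect $f$. They serve to charge an example whose presence splits one anchor into two.

\subsection{The Potential}

In this subsection and the next, all samples have at most $m$ examples, and $N=(m+1)^v$. Thus $|\calH(B)|\le N$, and every $f\in\calF$ labels $B$ as some member of $\calH$ does.

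\begin{lemma}\label{lem:potential}
The potential has the following properties.
\begin{enumerate}
\item[(a)] $V(\emptyset)\le\log(2L^d)$, and $V(B)\ge0$ if $B$ is realizable.
\item[(b)] Deleting one example from $B$ and from its layers raises $V$ by at most $3$.
\item[(c)] Replacing the layer $B_j$ by $B$ raises $V$ by at most $(\log N)/\beta_j$.
\item[(d)] Let $f$ be the sampler's output on $B$. If a nonempty set $E$ of new examples is added to $B$ and to no layer, then
\[
V(B\cup E)\le V(B)+\frac{8|E|}L-\frac{\E[\loss_E(f)]}{2|E|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each step of the recursion is monotone and commutes with adding a constant. Also $V_{j-1}\ge V_j$ for $j\le J$.

(a) The first statement is Lemma~\ref{lem:prior}(a). For the second, let all anchors be the true labels. Then $V_J\ge0$ by Lemma~\ref{lem:prior}(b).

(b) Extend each anchor of the smaller sample to an anchor of $B$. This map is injective, and it lowers $V_{J+1}$ by at most $2$. By Lemma~\ref{lem:prior}(c), passing to $\pi_B$ keeps at least half the weight of each labeling of the smaller sample. So the smaller sample has potential at most $V(B)+2+\log2$.

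(c) The new $V_j$ at a new anchor is at most the old $V_j$ at its restriction, and hence at most the old $V_{j-1}$. There are at most $N$ new anchors.

(d) Use primes for the values on $B\cup E$. Apply Lemma~\ref{lem:prior}(c) $|E|$ times. Within each labeling of $B$, the weights change in $\ell_1$ norm by a fraction at most $(1+4/L)^{|E|}-1\le8|E|/L$. Therefore
\[
e^{V_J'-V_J}\le\E[e^{-\loss_E(f)}\mid a_{\le J}]+8|E|/L .
\]
For $j\le J$, Jensen's inequality gives
\[
e^{V_{j-1}'-V_{j-1}}=\E[e^{\beta_j(V_j'-V_j)}\mid a_{<j}]^{1/\beta_j}\le\E[e^{V_j'-V_j}\mid a_{<j}].
\]
Combine these inequalities, and use $e^{-\loss_E(f)}\le1-\loss_E(f)/(2|E|)$ and $\log u\le u-1$.
\end{proof}

\subsection{The Total Charge}

Summing the charges over the sample gives
\begin{equation}\label{eq:total}
\sum_{z\in B}\ch(z)=\sum_{j=0}^J\beta_j|B\setminus B_j|+W,
\qquad W=\sum_{j=1}^J\big(\beta_j\dist(f,a_j)+\dist(a_j,a_j')\big).
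\end{equation}

\begin{lemma}\label{lem:total}
$\E\exp(W/(11J^3))\le2N$.
\end{lemma}

\begin{proof}
Call a nonnegative random variable $Y$ \emph{light} if $\E e^Y\le2N$. For $i\le J$, the variable $G_i=\beta_i(V_{i-1}-V_i)=-\log\Pr[a_i\mid a_{<i}]$ is light. Fix $j$, and put
\[
M=\log\sum_f\pi(f)\exp\Big(-\loss_B(f)-\frac1J\sum_{i<j}\dist(f,a_i)\Big).
\]
Some labeling in $\calH(B)$ carries at least a $1/N$ fraction of this sum. Its restrictions are legal anchors at levels $j,\dots,J$, so $V_{j-1}\ge M-\log N$.

Let $G=V_J-M+\frac1J\sum_{i\ge j}\dist(f,a_i)$. The law of $f$ gives $\E[e^G\mid a_{\le J}]=1$, so $\max(G,0)$ is light. Since $V_{j-1}-V_J=\sum_{i=j}^JG_i/\beta_i$,
\[
\frac{\beta_j}J\dist(f,a_j)\le\beta_j(G+M-V_J)\le\max(G,0)+\log N+\sum_{i=j}^JG_i .
\]

For the replica, condition on $a_{<j}$. Let $p(a)$ be the law of $a_j$, and let $p(a,b)$ be the law of $(a_j,\tilde a_j)$. Then
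\[
\Pr[a_j=a,\,a_j'=a']=\sum_b\frac{p(a,b)p(a',b)}{\sum_{a''}p(a'',b)}
\le\sum_b\sqrt{p(a,b)p(a',b)}
=\sqrt{p(a)p(a')}\Big(\frac{\sqrt3}2\Big)^{\dist(a,a')}.
\]
We have $(\sum_a\sqrt{p(a)})^2\le N$ and $e^{1/8}<2/\sqrt3$. Hence $\dist(a_j,a_j')/8$ is light.

Thus $W$ is at most a nonnegative combination of light variables whose coefficients sum to at most $J(J(J+2)+8)\le11J^3$. The lemma follows from the convexity of the exponential.
\end{proof}

\subsection{Charges Bound Influence}

The next lemma is the heart of the privacy proof. Nothing in this subsection requires the sample to be small or realizable.

\begin{lemma}\label{lem:influence}
There is $\Lambda=2^{O(J)}$, $\Lambda\ge1$, such that the following holds. Fix weights $\pi$, a layered sample $B$, and $z=(x,y)\in B$. Let $P$ be the law of the record on $B\setminus\{z\}$. Let $Q$ be the law of the record on $B$ with all coordinates at $z$ erased. Both runs use $\pi$. Then
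\[
Q\le\Lambda P\qquad\text{and}\qquad\E_P\big[(Q/P-1)^2\big]\le\Lambda\,\E[\ch(z)].
\]
\end{lemma}

\begin{proof}
Let $Q^+$ be the law of the full record on $B$. All unmarked expectations are under $Q^+$. Write $a_{J+1}=f$. We will use the elementary fact that
\begin{equation}\label{eq:soft}
|\log\E e^Y|\le e^{c}\,\E|Y|\qquad\text{whenever }|Y|\le c.
\end{equation}

\emph{The likelihood ratio.} Extend $P$ to a law $P^+$ on full records as follows. At each level with $z\in B_j$, extend the anchor and the replica to members of $\calH(B_j)$, independently and uniformly among the available extensions. Obtain $\tilde a_j(z)$ by flipping $a_j(z)$ with probability $1/4$. The laws $P^+$ and $Q^+$ have the same support.

Let $\nu_j\in\{1,2\}$ be the number of members of $\calH(B_j)$ that agree with $a_j$ away from $z$, and put $\nu_{J+1}=1$. Let $D_j$ be $V_j$ computed on $B$, minus $V_j$ computed on $B\setminus\{z\}$ at the restricted anchors. Then
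\[
\log\frac{Q^+}{P^+}=\sum_{j=1}^{J+1}\Delta_j+\sum_{j=1}^J\Delta_j',
\qquad \Delta_j=\beta_j(D_j-D_{j-1})+\log\nu_j.
\]
Here $\Delta_j$ and $\Delta_j'$ are the log-ratios of the conditional probabilities of $a_j$ and of $a_j'$. The identity $\E[e^{-\Delta_j}\mid a_{<j}]=1$ reads
\begin{equation}\label{eq:rec}
\beta_jD_{j-1}=-\log\E\big[e^{-\beta_jD_j-\log\nu_j}\mid a_{<j}\big].
\end{equation}
We have $D_{J+1}\in[-2,0]$. Backward induction with \eqref{eq:rec} and \eqref{eq:beta} gives $|D_{j-1}|\le2+2/\beta_j$. So $\beta_jD_j$, $\beta_jD_{j-1}$ and $\Delta_j$ are bounded by an absolute constant.

\emph{Splits are charged.} Let $z\in B_j$, and condition on $a_{<j}$ and $\tilde a_j$. Then $a_j$ and $a_j'$ are independent and identically distributed. Two anchors that differ only at $z$ have values of $V_j$ within $1/J$ of each other, so their conditional probabilities are within a factor $3e<9$. Each value of $a_j(z)$ therefore has conditional probability at least one tenth of that of the event $\nu_j=2$. Using $2p(1-p)\ge\min(p,1-p)$ and averaging, we get
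\begin{equation}\label{eq:split}
\Pr[\nu_j=2]\le10\Pr[a_j(z)\ne a_j'(z)].
\end{equation}

\emph{The anchors and the hypothesis.} Fix $1\le j\le J+1$. If $z\in B_{j-1}$, let $c_j$ be the value of
\[
D_{J+1}=-\mathbf 1[f(x)\ne y]-\frac1J\sum_{i:\,z\in B_i}\mathbf 1[f(x)\ne a_i(z)]
\]
when $f(x)$ and all $a_i(z)$ with $i\ge j$ are replaced by $a_{j-1}(z)$. Otherwise let $c_j=0$. In both cases $c_j\in[-2,0]$ is a function of $a_{<j}$, and
\[
|D_{J+1}-c_j|\le2\sum_{i=j-1}^JI_i .
\]
For $i\ge j$, equations \eqref{eq:soft} and \eqref{eq:rec} give
\[
|D_{i-1}-c_j|\le O(1)\cdot\E\big[\,|D_i-c_j|+\beta_i^{-1}\log\nu_i\ \big|\ a_{<i}\big].
\]
Iterate this inequality, using $\beta_j\le\beta_i$. For $i\in\{j-1,j\}$ we obtain
\[
\beta_j|D_i-c_j|\le2^{O(J)}\,\E[X_j\mid a_{\le i}],
\qquad X_j=2\beta_j\sum_{l=j-1}^JI_l+\sum_{l=1}^J\mathbf 1[\nu_l=2].
\]
Also $\log\nu_j\le X_j$. Jensen's inequality now gives $\E\Delta_j^2\le2^{O(J)}\E X_j^2$. By \eqref{eq:beta}, $\beta_j^2\le2\beta_l$ for every $l\ge j-1$. Together with Cauchy--Schwarz and \eqref{eq:split}, this yields
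\begin{equation}\label{eq:delta}
\E\Delta_j^2\le2^{O(J)}\,\E[\ch(z)].
\end{equation}

\emph{The replicas.} Condition on $a_{<j}$ and $\tilde a_j$, and regard $\Delta_j$ as a function of the anchor $a$ at level $j$. Put
\[
\psi(a)=\Delta_j(a)-\log3\cdot\mathbf 1[a(z)\ne\tilde a_j(z)],
\]
omitting the second term if $z\notin B_j$. By Bayes' rule, the ratio of the two laws of $a_j'$ is proportional to $e^{\psi(a_j')}$. Under $Q^+$ the anchor $a_j$ is an independent copy of $a_j'$, so normalizing gives
\[
\Delta_j'=\log\E\big[e^{\psi(a_j')-\psi(a_j)}\ \big|\ a_{<j},\tilde a_j,a_j'\big].
\]
Thus $\Delta_j'$ is bounded by an absolute constant. By \eqref{eq:soft} and Jensen's inequality,
\[
\E\Delta_j'^2\le O(1)\cdot\E\big(\psi(a_j')-\psi(a_j)\big)^2\le O\big(\E\Delta_j^2+\E[\ch(z)]\big).
\]

\emph{Conclusion.} The log-ratio $R=\log(Q^+/P^+)$ satisfies $|R|=O(J)$. By \eqref{eq:delta} and the last display, $\E R^2\le2^{O(J)}\E[\ch(z)]$. Hence $Q^+\le2^{O(J)}P^+$ and
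\[
\E_{P^+}(e^R-1)^2=\E\big[e^{-R}(e^R-1)^2\big]\le2^{O(J)}\,\E[\ch(z)].
\]
The ratio $Q/P$ is a conditional expectation of $e^R$ under $P^+$, so it satisfies both bounds as well.
\end{proof}

An example also affects the weights $\pi_B$, but only slightly.

\begin{lemma}\label{lem:swap}
Adding one point to the point set that defines $\pi_B$ changes the law of the record on $B$ by $O(J/L)$ in total variation.
\end{lemma}

\begin{proof}
The value $V_{J+1}$ depends on $f$ only through its labeling of $B$. By Lemma~\ref{lem:prior}(c), every $V_j$ with $j\le J$ changes by $O(1/L)$. So the conditional probability of each anchor and each replica changes by a factor $e^{O(1/L)}$. By the same lemma, the conditional law of $f$ changes by $O(1/L)$ in total variation. Sum over the steps.
\end{proof}

\section{Private Online Learning in the Realizable Case}\label{sec:online}

\paragraph*{Parameters.} Let $C$ be a large absolute constant, and let $C'$ be large in terms of $C$. The number of draws per epoch is $k=\lceil C\log T\rceil$ for Theorem~\ref{thm:main}, and $k=\lceil C(v^*+\log T)\rceil$ for Theorem~\ref{thm:adaptive}. Set
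\begin{gather*}
\kappa=\log(4/\delta),\qquad\theta=\frac1{400\kappa},\qquad m=\lceil C'(dk\kappa)^3\rceil,\qquad L=\frac{m^2}\delta,\qquad N=(m+1)^v,\\
J=\lceil\log_2\log_2m\rceil,\qquad K=\lceil100\,d\log L\rceil,\qquad r_j=\Big\lceil\frac{100J\log N}{\beta_j}\Big\rceil,\\
\tau=CJ^2\big(1+\sqrt{k\theta\log N}\big),\qquad U=\Big\lceil\frac{2\Lambda\tau}\theta+C\log T\Big\rceil .
\end{gather*}
Then $\beta_0\le1/m$ and $\Lambda=(\log m)^{O(1)}$. Consequently
\begin{equation}\label{eq:KU}
KU=O\Big((\log m)^{O(1)}\cdot d\kappa\big(\sqrt{vk\kappa}+\kappa+\log T\big)\Big).
\end{equation}
The right side is $O((\log m)^{O(1)}(dk\kappa)^2)$, so $2KU\le m$ when $C'$ is large.

\paragraph*{The algorithm.} The learner passes each incoming example to a \emph{core} with probability $\eps/4$, independently. Otherwise it passes a blank, which never counts as a mistake. The core keeps a pool $S$ with layers $S_1,\dots,S_J\subseteq S$, all initially empty. In epoch $i=1,\dots,K$ it does the following.
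\begin{enumerate}
\item Make $k$ independent \emph{calls}. In a call, put each member of $S$ into $B$ independently with probability $1/U$, and set $B_j=B\cap S_j$. Run the sampler, and add $\ch(z)$ to the account of each $z\in B$.
\item Let $\hat h$ be the majority vote of the $k$ sampled hypotheses. Start a new AboveThreshold with threshold $U$. In every round, publish $\hat h$ and then give AboveThreshold the number of mistakes the core has seen in this epoch. Continue until it fires.
\item Add the examples of these mistakes to $S$, with empty accounts and in no layer.
\item Delete every example whose account is at least $\tau$ from the pool and the layers.
\item For each $j$ such that $r_j$ divides $i$, set $S_j=S$.
\end{enumerate}
If epoch $K$ ends, the learner publishes the zero function from then on.

\subsection{Privacy Analysis}

The account of an example reveals when it was subsampled, so the analysis must keep that account hidden. The following lemma allows this.

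\begin{lemma}\label{lem:credit}
Two finite random processes output $Y_1,\dots,Y_n$. In the first, $Y_t$ has law $P_t$ given $Y_{<t}$. The second also has a hidden history, which includes a credit $1=w_0\ge w_1\ge\dots\ge w_n\ge0$. Suppose that, given $Y_{<t}$ and any hidden history before step $t$, the output $Y_t$ has law $(1+\xi)P_t$ for some function $\xi$, and the payment $u=w_{t-1}-w_t$ satisfies
\[
|\xi|\le\theta,\qquad\E[u\mid Y_t]\le\theta,\qquad\E_{P_t}[\xi^2]\le\theta\,\E[u].
\]
Then the two output laws are $(1/3,\delta)$-close.
\end{lemma}

\begin{proof}
Let $R_t$ be the likelihood ratio of $Y_{\le t}$, second process over first. For a sign $\sigma\in\{\pm1\}$, put
\[
Z_t=8\sigma(R_t-1)+R_t\,\E[w_t\mid Y_{\le t}].
\]
The increment $Z_t-Z_{t-1}$ equals $R_{t-1}$ times the average of
\[
G=(8\sigma+w_{t-1})\,\xi(Y_t)-(1+\xi(Y_t))\,\E[u\mid Y_t]
\]
over the hidden history given $Y_{<t}$. For each hidden history, the assumptions give
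\[
\E_{P_t}G=-\E u,\qquad|G|\le11\theta,\qquad\E_{P_t}G^2\le(162+4)\,\theta\,\E u .
\]
Since $e^s\le1+s+s^2$ for $|s|\le1$, it follows that $\E_{P_t}e^{cG}\le1$ for all $0\le c\le2\kappa$.

Stop at the first time that $|R_t-1|>1/4$. By convexity, the stopped process $e^{\kappa Z_t}$ is a supermartingale under the first law, and it starts at $e^\kappa$. If we stop, then $Z_t\ge2$ for one of the two signs. So we stop with probability at most $2e^{-\kappa}=\delta/2$ under the first law. At that time $R_t\le\frac54(1+\theta)\le2$, so the probability is at most $\delta$ under the second law. If we never stop, then $R_n\in[3/4,5/4]\subseteq[e^{-1/3},e^{1/3}]$.
\end{proof}

\begin{lemma}\label{lem:privacy}
The learner is $(\eps,O(\delta))$-DP in the adaptive sense.
\end{lemma}

\begin{proof}
We first consider the core alone, facing an adversary who may also send blanks. Fix the adversary's coins, and let $z=(x,y)$ be a challenge example. Compare three worlds:
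\begin{itemize}
\item in world $0$, the core receives a blank in place of $z$;
\item in world $1$, a mistake on $z$ is counted for AboveThreshold, but $z$ never enters the pool;
\item in world $2$, the core processes $z$ normally.
\end{itemize}

\emph{Worlds $0$ and $1$.} Fix all coins other than the Laplace noise. The probability of a sequence of epoch boundaries is a product with one factor per epoch. Only the factor for the epoch containing the challenge differs between the worlds, and its counts differ by at most one. So the views are $(1/6,0)$-close.

\emph{Worlds $1$ and $2$.} These coincide until $z$ enters the pool, if it ever does. Condition on the history up to that moment and on all later Laplace noise. In both worlds, modify every later call so that its weights are computed from the points of $B$ together with $x$. By Lemma~\ref{lem:swap}, this changes each world by $O(KkJ/L)\le\delta$ in total variation.

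For the $t$-th later call, let $Y_t$ consist of $B\setminus\{z\}$ and the record with the coordinates at $z$ erased. Pad this sequence with constants to length $Kk$. The outputs $Y_{\le t}$ determine the charges of all other examples. They therefore determine the adversary's view and the rest of the pool up to the next call, by the same rule in both worlds. They also determine which layers contain $z$ if it is still present. We apply Lemma~\ref{lem:credit}, keeping the account and the presence of $z$ hidden.

Suppose $z$ is present. Given $B\setminus\{z\}$, the erased record has law $P$ in world $1$ and law $(1-1/U)P+Q/U$ in world $2$, with $P,Q$ as in Lemma~\ref{lem:influence}. Thus $\xi=(Q/P-1)/U$, and
\[
|\xi|\le\frac\Lambda U\le\frac\theta{2\tau},\qquad
\E_{P_t}\xi^2\le\frac\Lambda{U^2}\,\E[\ch(z)\mid z\in B],\qquad
\Pr[z\in B\mid Y_t]\le\frac{2\Lambda}U\le\theta .
\]
Define the payments as follows.
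\begin{itemize}
\item If the account of $z$ is below $\tau$ before the call, let $u=\mathbf 1[z\in B]\,\ch(z)/(2\tau)$. Then $\E[u\mid Y_t]\le\theta$ and $\E_{P_t}\xi^2\le(2\Lambda\tau/U)\,\E u\le\theta\,\E u$. These payments total at most $(\tau+J+1)/(2\tau)\le3/4$.
\item If the account has reached $\tau$ but $z$ is still present, let $u=\theta/(4\tau^2)$. Then $u\le\theta$ and $\xi^2\le\theta u$. There are fewer than $k$ such calls and $\tau^2\ge k\theta$, so these payments total at most $1/4$.
\item After $z$ is deleted, $\xi=0$, and we let $u=0$.
\end{itemize}
The credit stays nonnegative, so Lemma~\ref{lem:credit} applies. Altogether, worlds $0$ and $2$ are $(1/2,O(\delta))$-close.

For the full learner, regard the blanking of the other rounds as part of the adversary. Delivering $z$ then produces a mixture of worlds $0$ and $2$, with weight $\eps/4$ on world $2$. This mixture is $(\eps/2,O(\delta))$-close to world $0$. Comparing both challenge examples with world $0$ proves the lemma.
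\end{proof}

\subsection{Utility Analysis}

Assume the input is realizable. Draw all the Laplace noise in advance. With probability $1-T^{-12}$, every noise value has magnitude at most $U/8$, and we condition on such values. The core then sees at most $2U$ mistakes in each epoch, and at least $U/2$ in each completed epoch. In particular $|S|\le2KU\le m$, so Lemmas~\ref{lem:potential} and~\ref{lem:total} apply.

\begin{claim}\label{claim:majority}
With probability $1-T^{-12}$, the following holds in every epoch. If $\hat h$ errs on an example of the input, then a fresh call on that epoch's pool errs on it with probability at least $1/4$.
\end{claim}

\begin{proof}
Given the past, the $k$ hypotheses of an epoch are independent and identically distributed. At least half of them err wherever $\hat h$ does. So it suffices that their average is within $1/4$ of its mean at the relevant points. For a fixed input, use Hoeffding's inequality and a union bound over the $T$ points. For an adaptive adversary, use Lemma~\ref{lem:dual} and uniform convergence over all of $\calX$. In both cases, finish with a union bound over at most $T$ epochs.
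\end{proof}

\begin{claim}\label{claim:deleted}
With probability $1-T^{-12}$, at most $KU/300$ examples are ever deleted.
\end{claim}

\begin{proof}
At every call, $\beta_0|S|\le1$ and $|S\setminus S_j|\le2Ur_j$ for $j\ge1$. So the term $\sum_j\beta_j|B\setminus B_j|$ in \eqref{eq:total} is a sum of independent $[0,1]$-valued variables with total mean $O(J^2\log N)$. Together with Lemma~\ref{lem:total}, this shows that, given the past,
\[
\E\exp\Big(\frac1{11J^3}\sum_{z\in B}\ch(z)\Big)\le N^{O(1)}.
\]
Multiply these bounds over at most $Kk$ calls and apply Markov's inequality. With probability $1-T^{-12}$, all charges together amount to $O(J^3Kk\log N)$, with a constant independent of $C$. Each deleted example accounts for at least $\tau$ of this amount. Since $\tau U\ge\tau^2/\theta\ge C^2J^4k\log N$, the claim follows for large $C$.
\end{proof}

\begin{lemma}\label{lem:epochs}
Under the events of Claims~\ref{claim:majority} and~\ref{claim:deleted}, epoch $K$ does not end.
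\end{lemma}

\begin{proof}
Let $\Phi=\E[V(B)]$, where $B$ is a fresh layered subsample of the current pool at rate $1/U$. By Lemma~\ref{lem:potential}(a), $\Phi$ is always nonnegative, and initially $\Phi<2d\log L\le K/50$. Suppose all $K$ epochs end. We bound the effect of steps 3, 4 and 5.

Step 3 adds between $U/2$ and $2U$ examples. Their subsample is independent of the subsample of the old pool. It has expected size at most $2$, and it is nonempty with probability at least $1-e^{-1/2}$. By Lemma~\ref{lem:potential}(d) and Claim~\ref{claim:majority}, each epoch's step 3 lowers $\Phi$ by at least
\[
\frac{1-e^{-1/2}}8-\frac{16}L\ge\frac1{25}.
\]
In step 4, each deletion raises $\Phi$ by at most $3/U$, by Lemma~\ref{lem:potential}(b). The total is at most $K/100$. In step 5, layer $j$ is refreshed at most $K/r_j$ times. By Lemma~\ref{lem:potential}(c), all refreshes together raise $\Phi$ by at most $\sum_{j=1}^JK\log N/(r_j\beta_j)\le K/100$.

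The final value of $\Phi$ is therefore less than $K/50-K/25+K/100+K/100=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:adaptive}]
Privacy is Lemma~\ref{lem:privacy}, after dividing $\delta$ by a constant. By Lemma~\ref{lem:epochs}, the core sees at most $2KU$ mistakes with probability $1-3T^{-12}$. Each mistake of the learner reaches the core by a fresh coin of bias $\eps/4$. By a Chernoff bound, more than $2KU$ of the first $\lceil24KU/\eps\rceil$ such coins succeed, except with probability $e^{-KU}\le T^{-12}$. So the learner makes $O(KU/\eps)$ mistakes with probability at least $1-4T^{-12}\ge1-T^{-10}$. Substituting the two values of $k$ into \eqref{eq:KU} gives the two theorems.
\end{proof}

\section{A Matching Lower Bound}

We now prove Theorem~\ref{thm:lower}. Labels in this section are $\pm1$. The adversary repeats each example $s=\lfloor1/\eps\rfloor$ times. With respect to one repeated example, the learner is then $(1,\delta_0)$-DP, where $\delta_0=es\delta\le ec/v^{3/2}$.

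We first recall the standard $\Omega(d/\eps)$ bound, which holds for every class of Littlestone dimension $d$. Follow a uniformly random path in a shattered tree. At each node and each repetition, the error probabilities under the two labels sum to at least $(1-\delta_0)/e$. So the learner makes $\Omega(ds)$ mistakes in expectation. Applied to thresholds, this proves the theorem for bounded $v$.

Assume from now on that $v$ is large. Put $D=2^{v-1}$ and $w=c'v/\log v$, for a small absolute constant $c'$. Let $n=\lfloor w^{3/2}/100\rfloor$ and $q=w/n\le1/2$. We may assume $\delta_0\le1/(10n)$. The basic hard class consists of the coordinate functions $x\mapsto x_j$ on $\{\pm1\}^D$.

The argument is of the fingerprinting type \cite{BUV14}, with a concentrated prior as in the lower bound for selection of \cite{SU17}. We let coordinates expire at random, so that the learner must keep finding new ones.

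\begin{lemma}\label{lem:block}
There is a distribution on realizable sequences of $n$ examples for the coordinate class such that, when each example is repeated $s$ times, every $(\eps,\delta)$-DP learner makes at least $ns/20$ mistakes in expectation.
\end{lemma}

\begin{proof}
Let $A_0=[D]$. Form $A_t$ by removing each element of $A_{t-1}$ independently with probability $q$, and let $\Pi_t$ be the coordinate projection onto $A_t$. Independently draw $\mu\sim\mathcal N(0,I/w)$, standard Gaussian vectors $g_t,g_t'\in\mathbb R^D$, and uniform signs $y_t$. The $t$-th example is $(x_t,y_t)$, where
\[
x_t=y_t\,\sign(u_t),\qquad u_t=\Pi_t\mu+g_t .
\]
We impose realizability at the end.

Let $f_t$ be the average of the $s$ hypotheses published during the repetitions of example $t$. It takes values in $[-1,1]$ and depends only on the first $t$ examples and the learner's coins. Let
\[
\varphi_t(u)=\tfrac12\big(f_t(\sign(u))-f_t(-\sign(u))\big),
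\]
which is an odd function. The correlation of $f_t$ with a fresh copy of example $t$ is $\alpha_t=\E\,\varphi_t(\Pi_t\mu+g_t')$. We show that $\sum_t\alpha_t\le n/5$.

\emph{A hybrid identity.} Let $F_t(u)=\E_\zeta\,\varphi_t(u+\zeta)$. Here $\zeta$ has independent centered Gaussian coordinates, of variance $1-4t/w^2\ge1/2$ on $A_t$ and of variance $1$ elsewhere. Differentiating the Gaussian density shows that $\|\nabla F_t\|\le\sqrt2$. We claim that
\[
\E F_t\Big(\Pi_t\Big(\mu-\frac2w\sum_{l\le t}g_l'\Big)\Big)=\alpha_t,
\qquad
\E F_t\Big(\Pi_t\Big(\mu-\frac2w\sum_{l\le t}g_l\Big)\Big)=-\alpha_t .
\]
The first identity holds because the total noise added to $\Pi_t\mu$ is a fresh standard Gaussian. For the second, condition on the sets $A_l$ and compare the two arguments of $\varphi_t$. On a coordinate in $A_t$, both have variance $1+1/w$. Their covariances with that coordinate of $u_l$, for $l\le t$, are $1/w$ and $1/w-2/w=-1/w$. On the other coordinates, both are independent standard Gaussians. So, jointly with $u_1,\dots,u_t$, the second argument is distributed as the negative of the first. Oddness of $\varphi_t$ gives the claim.

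For $1\le i\le n$, define the random function
\[
\Psi_i(\gamma)=\sum_{t\ge i}F_t\Big(\Pi_t\Big(\mu-\frac2w\Big(\sum_{l<i}g_l+\gamma+\sum_{i<l\le t}g_l'\Big)\Big)\Big).
\]
Let $\bar\Psi_i$ be $\Psi_i$ minus its mean over a standard Gaussian $\gamma$. The vector $g_i'$ is independent of $\Psi_i$, so telescoping gives
\begin{equation}\label{eq:hybrid}
2\sum_t\alpha_t=\sum_i\E[\Psi_i(g_i')-\Psi_i(g_i)]=-\sum_i\E\,\bar\Psi_i(g_i).
\end{equation}

\emph{Using privacy.} The function $\Psi_i$ depends on $g_i$ only through the learner's outputs, and $|\bar\Psi_i|\le2n$. Compare with the run that uses $g_i'$ in example $i$, and then exchange the names of $g_i$ and $g_i'$. This gives
\[
\E|\bar\Psi_i(g_i)|\le e\,\E|\bar\Psi_i(g_i')|+2n\delta_0 .
\]
The Gaussian Poincar\'e inequality, $\mathrm{Var}\,\Psi(\gamma)\le\E\|\nabla\Psi(\gamma)\|^2$, gives
\[
\E\,\bar\Psi_i(g_i')^2\le\frac4{w^2}\,\E\Big\|\sum_{t\ge i}b_t\Big\|^2,
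\]
where $b_t=\Pi_t\nabla F_t$, with the gradient evaluated at the argument appearing in $\Psi_i(g_i')$. We have $\|b_t\|\le\sqrt2$, and $b_t$ is independent of the removal coins after time $t$. Hence, for $t'\ge t$,
\[
\E\langle b_t,b_{t'}\rangle\le\sqrt2\,\E\|\Pi_{t'}b_t\|\le2(1-q)^{(t'-t)/2}.
\]
Summing gives $\E\|\sum_tb_t\|^2\le8n/q$. Therefore $\E\,\bar\Psi_i(g_i')^2\le32n^2/w^3<0.06^2$. By \eqref{eq:hybrid}, $\sum_t\alpha_t\le n(0.06e+0.2)/2\le n/5$.

\emph{Counting mistakes.} The total expected loss on fresh copies is $\sum_t(1-\alpha_t)/2\ge2n/5$. Exchange example $t$ with its fresh copy and use privacy once more. This shows that $f_t$ has expected loss at least $((1-\alpha_t)/2-\delta_0)/e$ on the actual example. The expected number of mistakes is thus at least $s(2n/5-n\delta_0)/e\ge ns/10$.

\emph{Realizability.} Put $b=\sqrt{2\log(2n)}$. Coordinate $j$ fits all the examples if $j\in A_n$, $\mu_j\ge b$, and $g_{t,j}>-b$ for all $t$. These three events are independent, with probabilities at least $e^{-2w}$, $e^{-O(w\log w)}$ and $1/2$. Different coordinates are also independent. For small $c'$, some coordinate therefore fits with probability at least $19/20$. Conditioning on realizability lowers the expected number of mistakes by at most $ns/20$.
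\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=\lfloor d/v\rfloor$. The domain consists of pairs $(p,x)$, where $p$ is a word over $[D]$ of length less than $r$ and $x\in\{\pm1\}^D$. There is one hypothesis for each $(j_1,\dots,j_r)\in[D]^r$. It labels $(p,x)$ by $x_{j_{l+1}}$ if $p=(j_1,\dots,j_l)$ for some $l$, and by $-1$ otherwise. The Littlestone dimension is at most $\log_2(D^r)\le d$.

A shattered set can be labeled all $+1$, so its words are prefixes of a single word. It cannot contain two different words, because the label $+1$ at the longer one determines the label at the shorter one. Points with a common word admit at most $D+1$ labelings. So the VC dimension is at most $v$.

The adversary plays $r$ stages, starting with the empty word $p$. In each stage it draws a fresh sequence from Lemma~\ref{lem:block}, attaches $p$ to its points, and then extends $p$ by the first coordinate that fits the sequence. The resulting input is realizable and independent of the learner's coins. Its length is $rns\le T$, and we pad it by repeating the last example.

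Conditioned on the earlier stages, Lemma~\ref{lem:block} applies to each stage. The expected number of mistakes is at least
\[
\frac{rns}{20}=\Omega\left(\frac{d\sqrt v}{\eps\log^{3/2}v}\right),
\]
and some fixed input attains at least this expectation.
\end{proof}

\end{document}
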